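# A SHORT ROUTE TO THE CALCULUS OF EPI-DERIVATIVES FOR AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poliquin and Rockafellar established chain and addition rules for amenable functions on $\mathbb R^n$ under a normal cone constraint qualification. For fully amenable functions and $\mathcal C^2$ mappings, the rules include formulas for second-order epi-derivatives and for proto-derivatives of subgradient mappings. We prove both rules without assuming any result of second-order nonsmooth analysis. A convex piecewise linear-quadratic function is split locally into a sublinear part and a remainder of degree two, and subadditivity then supplies the upper estimate needed for epi-convergence. The proto-derivative is found from one subgradient inequality and one minimization over a ball.

**Keywords.** Epi-derivatives, proto-derivatives, amenable functions, chain rule, piecewise linear-quadratic functions, composite optimization.

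## 1. Introduction

Once infeasible points are assigned the cost $\infty$, a constrained minimization problem is described by a single function $f:\mathbb R^n\to\overline{\mathbb R}$. Tests for optimality, and estimates of how solutions move with the data, depend on generalized derivatives of $f$. Since $f$ is usually assembled by addition and composition, differentiation rules are needed for these two operations.

The derivatives in question arise from the quotients

$$\frac{f(x+t\xi)-f(x)}{t},\qquad \frac{f(x+t\xi)-f(x)-t\langle v,\xi\rangle}{\frac12t^2},\qquad \frac{\partial f(x+t\xi)-v}{t},$$

viewed as depending on $\xi$, where $f(x)$ is finite and $v$ is a subgradient at $x$. When their epigraphs converge as $t\searrow0$, the first two define the *epi-derivatives* $f'_x$ and $f''_{x,v}$. When its graph converges, the third defines the *proto-derivative* $(\partial f)'_{x,v}$. Functions $\varphi_t$ epi-converge to $\varphi$ if and only if, for every $\xi$,

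$$\liminf\varphi_t(\xi_t)\ge\varphi(\xi)\quad\text{whenever }\xi_t\to\xi\text{ along a sequence }t\searrow0,\tag{1.1}$$

$$\limsup_{t\searrow0}\varphi_t(\xi_t)\le\varphi(\xi)\quad\text{for some family }\xi_t\to\xi.\tag{1.2}$$

By diagonalization, it is enough to obtain (1.2) with an arbitrarily small error.

Our purpose is to simplify the proof of the chain rule of Poliquin and Rockafellar [1, Theorem 3.5], along with its companion for sums [1, Theorem 3.1]. The difficulty lies in the case of a convex piecewise linear-quadratic outer function. For that case [1] imports twice epi-differentiability from Rockafellar [2] and proto-differentiability from Poliquin [3].

Later proofs appear in Rockafellar and Wets [4, Chapter 13] and in Mohammadi, Mordukhovich and Sarabi [5]. The latter is the simplest treatment known to us, and it also permits a weaker constraint qualification. It reaches the second-order epi-derivative through second-order tangent sets and a dual pair of linear programs. For the proto-derivative it invokes a theorem on prox-regular functions [4, Theorem 13.40], which rests on Moreau envelopes and Attouch's theorem, and then calculates the subgradients of $f''_{x,v}$. Mohammadi and Sarabi [6] cover more general outer functions by way of parabolic derivatives and the same theorem.

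None of these tools is needed here. The pieces of the outer function are handled once, in Lemma 2.4. Duality is reduced to the fact that a finite sublinear function is the maximum of its linear minorants. Both conditions in the proto-derivative formula are read off from the single inequality (2.13). The first-order calculus is proved as well, so that we rely only on elementary convex analysis [7], the basic facts about tangent cones recalled below, and the contraction principle.

The formulas are not new, and several ingredients have precedents. Lemma 2.2 is a version of Robinson's error bound [8], proved by the classical device of a simplex and a fixed point. The facts in Lemma 2.4 and the lower estimate in Theorem 2.5 are standard, cf. [1], [2], [4]. Sublinear outer functions were singled out by Shapiro [9]; for their second-order epi-derivatives see Ouyang and Milzarek [10, Proposition 3.7]. Closest in method is the work of Gfrerer and Mordukhovich [11] on conic constraints, which uses the additivity of a convex cone along parabolic arcs, directional multipliers, and an auxiliary minimization. Producing subgradients by minimization is also familiar from Attouch's theorem and its extension by Poliquin [12]. The contribution of this paper is a short argument that makes these ideas cover all fully amenable functions.

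One convention should be noted. In [1], epi-derivatives are required to be proper. At first order this can fail even for a convex function, as $-\sqrt x$ on $[0,\infty)$ shows at $0$. We therefore write $f'_x$ for the epi-limit whether or not it is proper. For fully amenable functions the distinction disappears.

## 2. Amenable Functions

Normals and subgradients are taken in the sense of Clarke [13, Sections 2.4 and 2.5]. Let $C$ be any set, $d_C$ its distance function, and $x\in C$. The tangent cone $T(x|C)$ consists of the vectors $\xi$ with

$$d_C(x'+t\xi)=o(t)\quad\text{as }t\searrow0\text{ and }x'\to x\text{ in }C.$$

Its polar is the normal cone $N(x|C)$. A vector $\xi$ is *contingent* if $d_C(x+t\xi)=o(t)$ along some sequence $t\searrow0$. Tangent vectors are contingent, and when the converse holds the sets $(C-x)/t$ converge to $T(x|C)$. The converse does hold for convex $C$, and $N(x|C)$ is then the normal cone of convex analysis.

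One writes $v\in\partial f(x)$ when $f(x)$ is finite and $(v,-1)$ is normal to $\operatorname{epi}f$ at $(x,f(x))$. Because tangent vectors are contingent, for finite $f(x)$ we have

$$f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|)\quad\Longrightarrow\quad v\in\partial f(x).\tag{2.1}$$

**Definition 2.1.** *Suppose $f(x)$ is finite and $f=h\circ H$ near $x$, where $H$ is a $\mathcal C^1$ mapping into $\mathbb R^l$ and $h$ is proper, lower semicontinuous and convex. This representation is* qualified *at $x$ if, for $D=\operatorname{dom}h$,*

$$z\in N(H(x)|D),\quad\nabla H(x)^*z=0\quad\Longrightarrow\quad z=0.\tag{2.2}$$

*The function $f$ is* amenable *at $x$ if it has a representation qualified there. It is* fully amenable *if, moreover, $H$ can be taken $\mathcal C^2$ and $h$ piecewise linear-quadratic: $\operatorname{dom}h$ is a finite union of polyhedral sets, and on each of them $h$ is a polynomial of degree at most two.*

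We begin with sets. The set $D$ below need not be closed, which matters because effective domains need not be.

**Lemma 2.2.** *Let $D\subset\mathbb R^l$ be convex, let $H$ be $\mathcal C^1$ near $x$ with $u:=H(x)\in D$, and assume (2.2). Put $A=\nabla H(x)$ and $C=H^{-1}(D)$. Then $0\in\operatorname{int}(D-u-A\mathbb R^n)$, and there is a constant $\kappa$ such that:*

(a) *$d_C(x')\le\kappa\,d_D(H(x'))$ for all $x'$ near $x$;*

(b) *$|z|\le\kappa|\nabla H(x')^*z|$ for all $x'\in C$ near $x$ and all $z\in N(H(x')|D)$;*

(c) *the tangent and contingent cones to $C$ at $x$ both equal $A^{-1}T(u|D)$, and $N(x|C)=A^*N(u|D)$.*

**Proof.** The convex set $D-u-A\mathbb R^n$ contains $0$, and by (2.2) it has no nonzero normal there. So $0$ is an interior point, and the set contains a simplex which in turn contains a ball $|e|\le\rho$, $\rho>0$. Write the vertices as $e_j=d_j-u-Ac_j$ with $d_j\in D$, and let $c(\cdot)$ be the affine mapping with $c(e_j)=c_j$. By convexity,

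$$u+Ac(e)+e\in D\quad\text{when }|e|\le\rho.$$

Given $x'$ and $s>2d_D(H(x'))/\rho$, choose $u'\in D$ with $|H(x')-u'|\le\rho s/2$. Define on the ball

$$\Phi(e)=\frac{H(x'+sc(e))-H(x')-sAc(e)}{s}+\frac{H(x')-u'}{s}+(u'-u).$$

The middle term has norm at most $\rho/2$. As $x'\to x$ and $s\to0$, the other two terms tend uniformly to $0$, and so does $\nabla\Phi(e)=[\nabla H(x'+sc(e))-A]\nabla c$. Hence there is $s_0\in(0,1)$ such that $\Phi$ is a contraction of the ball into itself whenever $s\le s_0$ and $|x'-x|\le s_0$. Its fixed point satisfies

$$H(x'+sc(e))=(1-s)u'+s\big(u+Ac(e)+e\big)\in D.$$

Thus $d_C(x')\le s\max_{|e|\le\rho}|c(e)|$. For $x'$ near $x$ we may let $s$ decrease to $2d_D(H(x'))/\rho$, and (a) follows.

If (b) failed for every $\kappa$, there would be points $x^\nu\to x$ in $C$ and unit vectors $z^\nu\in N(H(x^\nu)|D)$ with $\nabla H(x^\nu)^*z^\nu\to0$. A cluster point of $z^\nu$ would violate (2.2).

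If $A\xi\in T(u|D)$, then as $t\searrow0$ and $x'\to x$ in $C$,

$$d_D(H(x'+t\xi))\le d_D(H(x')+tA\xi)+o(t)=o(t).$$

So $\xi\in T(x|C)$ by (a). Conversely, if $\xi$ is contingent to $C$, then $A\xi$ is contingent, hence tangent, to $D$. Both cones therefore equal $A^{-1}T(u|D)$, which is the polar of $A^*N(u|D)$. This last convex cone is closed by (b), so it equals $N(x|C)$. $\square$

**Proposition 2.3.** *A representation $f=h\circ H$ that is qualified at $x$ is qualified at all nearby points of $\operatorname{dom}f$. With $u=H(x)$ and $A=\nabla H(x)$, the epi-limit $f'_x$ exists and*

$$\partial f(x)=A^*\partial h(u),\qquad N(x|\operatorname{dom}f)=A^*N(u|\operatorname{dom}h),\qquad f'_x(\xi)=h'_u(A\xi).\tag{2.3}$$

**Proof.** Parts (b) and (c) of the lemma, for $D=\operatorname{dom}h$, give the first assertion and the middle formula. Locally, $\operatorname{epi}f$ is the inverse image of $\operatorname{epi}h$ under

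$$\widetilde H(x',\alpha)=(H(x'),\alpha).$$

The lemma applies to $\widetilde H$ and $\operatorname{epi}h$ at $(x,f(x))$, because a normal of the form $(z,0)$ to $\operatorname{epi}h$ at $(u,h(u))$ has $z\in N(u|\operatorname{dom}h)$. The normal cone formula in (c) yields $\partial f(x)$. The tangent cone formula yields $f'_x$, since the first-order quotients have epigraphs $[\operatorname{epi}f-(x,f(x))]/t$. $\square$

The epigraph of $f'_x$ is thus a closed convex cone, and $f'_x$ is proper exactly when $\partial f(x)\ne\emptyset$. We turn next to the outer functions of full amenability.

**Lemma 2.4.** *Let $h$ be convex and piecewise linear-quadratic, and let $u\in\operatorname{dom}h$.*

(a) *The set $\partial h(u)$ is nonempty and polyhedral. If $p$ is its support function, then*

$$h(u+w)=h(u)+p(w)+q(w)\quad\text{for all small }w,\tag{2.4}$$

*where $q$ is positively homogeneous of degree two, is finite and continuous relative to the closed cone $K=\operatorname{dom}p$, and equals $\infty$ outside $K$.*

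(b) *For $z\in\partial h(u)$, the following function is convex and piecewise linear-quadratic:*

$$k_z(w):=\lim_{t\searrow0}\frac{h(u+tw)-h(u)-t\langle z,w\rangle}{t^2}=\begin{cases}q(w)&\text{if }p(w)=\langle z,w\rangle,\\ \infty&\text{if }p(w)>\langle z,w\rangle.\end{cases}$$

(c) *If $A$ is linear and $A\xi=u$, then $\partial(h\circ A)(\xi)=A^*\partial h(u)$.*

**Proof.** Near $u$ only the pieces containing $u$ matter, and they coincide there with sets $u+K_j$ for polyhedral cones $K_j$. For small $w\in K_j$,

$$h(u+w)=h(u)+\langle a_j,w\rangle+q_j(w)$$

with $q_j$ a quadratic form. Comparing coefficients along rays shows that the linear terms agree on overlaps, as do the quadratic terms. They therefore define functions $p$ and $q$, continuous relative to $K=\bigcup K_j$. We extend both by $\infty$, and (2.4) holds.

This $p$ is proper and lower semicontinuous, and it is the ordinary directional derivative of the convex function $h$ at $u$. Hence it is the support function of the nonempty set

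$$\partial h(u)=\{z\mid\langle z,\cdot\rangle\le p\}=\bigcap\nolimits_j(a_j+K_j^\circ),$$

where $K_j^\circ$ is the polar cone. This proves (a).

The limit in (b) follows from (2.4). It is convex as a pointwise limit of convex functions, and its pieces are the sets $\{w\in K_j\mid\langle a_j-z,w\rangle=0\}$.

In (c), the subgradients of $h\circ A$ at $\xi$ are the linear minorants of its directional derivative $p\circ A$. This is the support function of $A^*\partial h(u)$, a polyhedral and therefore closed convex set. $\square$

For the rest of this section, fix a representation $f=h\circ H$ qualified at $x$, with $H$ of class $\mathcal C^2$ and $h$ piecewise linear-quadratic. Fix also $v\in\partial f(x)$. Keep the notation $u,A,p,q,K,k_z$, and put

$$Z=\{z\in\partial h(u)\mid A^*z=v\},\qquad B_z=\nabla^2\langle z,H\rangle(x).$$

The set $Z$ is nonempty by (2.3). Let $Q$ be the quadratic term in the Taylor expansion of $H$, so that $\langle z,Q(\xi)\rangle=\frac12\langle\xi,B_z\xi\rangle$ and

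$$H(x+t\xi_t)=u+tA\xi_t+t^2Q(\xi)+o(t^2)\quad\text{when }\xi_t\to\xi.\tag{2.5}$$

For $z\in Z$ we have $\langle z,A\xi\rangle=\langle v,\xi\rangle$. The convex function $k:=k_z\circ A$ is therefore the same for all $z\in Z$, and $k(0)=0$. We work with the halved quotients

$$\varphi_t(\xi)=[f(x+t\xi)-f(x)-t\langle v,\xi\rangle]/t^2.$$

**Theorem 2.5.** *In this setting $f''_{x,v}$ exists, is proper, and is given by*

$$f''_{x,v}(\xi)=\max_{z\in Z}\big\{2k_z(A\xi)+\langle\xi,B_z\xi\rangle\big\}.\tag{2.6}$$

**Proof.** We first show that

$$\pi(b):=\inf_{c\in\mathbb R^n}\{p(b+Ac)-\langle v,c\rangle\}=\max_{z\in Z}\langle z,b\rangle\quad\text{for all }b.\tag{2.7}$$

The cone $K-A\mathbb R^n$ contains $\operatorname{dom}h-u-A\mathbb R^n$, which is a neighborhood of $0$ by Lemma 2.2. Hence $\pi<\infty$ everywhere. Each $z\in Z$ satisfies $\langle z,\cdot\rangle\le\pi$. So $\pi$ is a finite sublinear function, and it is the maximum of its linear minorants. If $\langle z,\cdot\rangle\le\pi$, the choice $c=0$ gives $z\in\partial h(u)$, while $b=-Ac$ gives $\langle v-A^*z,c\rangle\le0$ for all $c$. Thus $z\in Z$, and (2.7) holds.

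It remains to verify (1.1) and (1.2) for the proper function

$$\varphi(\xi):=k(\xi)+\pi(Q(\xi)).\tag{2.8}$$

*Lower estimate.* Let $\xi_t\to\xi$ and put $w_t=[H(x+t\xi_t)-u]/t$, so that $w_t\to A\xi$. For any $z\in\partial h(u)$, formulas (2.4) and (2.5) give

$$\varphi_t(\xi_t)=q(w_t)+\frac{p(w_t)-\langle v,\xi_t\rangle}{t}\ge q(w_t)+\frac{\langle A^*z-v,\xi_t\rangle}{t}+\langle z,Q(\xi)\rangle+o(1).$$

Here $\liminf q(w_t)\ge q(A\xi)>-\infty$. If $p(A\xi)>\langle v,\xi\rangle$, choose $z$ with $\langle z,A\xi\rangle>\langle v,\xi\rangle$; the right side then tends to $\infty$. Otherwise $k(\xi)=q(A\xi)$, and we choose $z\in Z$ with $\langle z,Q(\xi)\rangle=\pi(Q(\xi))$. In both cases (1.1) follows.

*Upper estimate.* We may assume $k(\xi)<\infty$, so that $p(A\xi)=\langle v,\xi\rangle$. Take any $c$ with $\beta:=p(Q(\xi)+Ac)<\infty$, and now put

$$x_t=x+t\xi+t^2c,\qquad w_t=A\xi+t\big(Q(\xi)+Ac\big).$$

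Then $H(x_t)=u+tw_t+o(t^2)$, and sublinearity gives

$$p(w_t)\le\langle v,\xi\rangle+t\beta.\tag{2.9}$$

In particular $w_t\in K$, so $q(w_t)\to q(A\xi)=k(\xi)$. By (2.4) and (2.9),

$$h(u+tw_t)\le\alpha_t:=f(x)+t\langle v,\xi\rangle+t^2\big(\beta+q(w_t)\big).$$

Thus $\widetilde H(x_t,\alpha_t)$ is within $o(t^2)$ of $\operatorname{epi}h$. By Lemma 2.2(a), $(x_t,\alpha_t)$ is within $o(t^2)$ of $\operatorname{epi}f$. In other words, there are $\xi_t=\xi+tc+o(t)$ with $f(x+t\xi_t)\le\alpha_t+o(t^2)$. For these,

$$\limsup\varphi_t(\xi_t)\le k(\xi)+p(Q(\xi)+Ac)-\langle v,c\rangle.$$

The infimum of the right side over $c$ is $\varphi(\xi)$, which gives (1.2). $\square$

Let $Z(\xi)$ be the set of maximizers in (2.6).

**Theorem 2.6.** *In the same setting $(\partial f)'_{x,v}$ exists and is given by*

$$(\partial f)'_{x,v}(\xi)=\bigcup_{z\in Z(\xi)}\big\{A^*\partial k_z(A\xi)+B_z\xi\big\}.\tag{2.10}$$

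*This set is empty when $f''_{x,v}(\xi)=\infty$.*

**Proof.** If $k(\xi)=\infty$, all the sets $\partial k_z(A\xi)$ with $z\in Z$ are empty, and so is $\partial k(\xi)$. Otherwise Lemma 2.4(c), applied to $k_z$, gives $A^*\partial k_z(A\xi)=\partial k(\xi)$. Hence $\eta$ belongs to the right side of (2.10) exactly when

$$\eta-B_z\xi\in\partial k(\xi)\quad\text{for some }z\in Z(\xi).\tag{2.11}$$

We compare this condition with

$$v+t\eta_t\in\partial f(x+t\xi_t),\qquad(\xi_t,\eta_t)\to(\xi,\eta).\tag{2.12}$$

To prove graph convergence we must show that (2.12) along a sequence $t\searrow0$ implies (2.11), and that (2.11) allows (2.12) to be arranged for all small $t$. Write $x_t=x+t\xi_t$.

*From (2.12) to (2.11).* By Proposition 2.3, $v+t\eta_t=\nabla H(x_t)^*z_t$ for some $z_t\in\partial h(H(x_t))$. Since $f(x_t)$ is finite, (2.4) shows that $f(x_t)\to f(x)$. Lemma 2.2(b) for $\widetilde H$ now gives $|(z_t,-1)|\le\kappa|(v+t\eta_t,-1)|$. Passing to a subsequence, let $z_t\to z$. Taking limits in the subgradient inequality shows $z\in\partial h(u)$, and expansion of $\nabla H$ gives

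$$A^*z_t=v+t(\eta-B_z\xi)+o(t).$$

In particular $z\in Z$. For any $\zeta$, test the subgradient inequality for $z_t$ at the point $u+tA\zeta$, and use (2.5):

$$\begin{aligned}h(u+tA\zeta)&\ge f(x_t)+\big\langle z_t,\;tA(\zeta-\xi_t)-t^2Q(\xi)+o(t^2)\big\rangle\\&=f(x_t)+t\langle v,\zeta-\xi_t\rangle+t^2\big[\langle\eta-B_z\xi,\zeta-\xi\rangle-\langle z,Q(\xi)\rangle\big]+o(t^2).\end{aligned}$$

Subtract $f(x)+t\langle v,\zeta\rangle$ and divide by $t^2$. The left side tends to $k(\zeta)$, and the first two terms on the right become $\varphi_t(\xi_t)$. By (1.1) and (2.8),

$$k(\zeta)\ge k(\xi)+\big[\pi(Q(\xi))-\langle z,Q(\xi)\rangle\big]+\langle\eta-B_z\xi,\zeta-\xi\rangle\quad\text{for all }\zeta.\tag{2.13}$$

The bracket is nonnegative by (2.7). Taking $\zeta=0$ shows that $k(\xi)$ is finite. Taking $\zeta=\xi$ shows that the bracket vanishes, that is, $z\in Z(\xi)$. What remains of (2.13) is (2.11).

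*From (2.11) to (2.12).* Given (2.11), $\varphi(\xi)$ is finite, and for every $\zeta$,

$$\varphi(\zeta)\ge k(\zeta)+\langle z,Q(\zeta)\rangle\ge\varphi(\xi)+\langle\eta,\zeta-\xi\rangle+\langle z,Q(\zeta-\xi)\rangle.$$

Choose $r>\frac12\|B_z\|$ and put $\psi(\zeta)=r|\zeta-\xi|^2-\langle\eta,\zeta-\xi\rangle$. Then $\xi$ is the unique minimizer of $\varphi+\psi$.

For small $t$, let $\xi_t$ minimize the lower semicontinuous function $\varphi_t+\psi$ on the closed unit ball around $\xi$. By (1.2), the upper limit of the minimum values is at most $\varphi(\xi)$. By (1.1), every cluster point of $\xi_t$ then minimizes $\varphi+\psi$. So $\xi_t\to\xi$, and eventually $\xi_t$ is interior to the ball. Put $\eta_t=\eta-2r(\xi_t-\xi)$, so that $\eta_t\to\eta$. In the variable $x'=x+t\zeta$, the minimality of $\xi_t$ reads

$$f(x')\ge f(x_t)+\langle v+t\eta_t,x'-x_t\rangle-r|x'-x_t|^2\quad\text{for }x'\text{ near }x_t.$$

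Now (2.1) gives (2.12). $\square$

## 3. Calculus Rules

Both rules follow by combining representations and sorting the multipliers into blocks. We use the following observation. Suppose a function attains its maximum on a set and on each block of a partition of that set. Then the overall maximum is the largest block maximum, and the overall maximizers are the maximizers within the blocks having that value. This remains true when the value is $\infty$.

**Theorem 3.1** (addition rule). *Let $f=f_1+\dots+f_m$, where each $f_i:\mathbb R^n\to\overline{\mathbb R}$ is amenable at $\bar x$. Suppose that vectors $v_i\in N(\bar x|\operatorname{dom}f_i)$ can sum to $0$ only if all of them are $0$. Then $f$ is amenable at every $x\in\operatorname{dom}f$ near $\bar x$, and*

$$\partial f(x)=\sum_i\partial f_i(x),\qquad N(x|\operatorname{dom}f)=\sum_iN(x|\operatorname{dom}f_i),\qquad f'_x(\xi)=\sum_i(f_i)'_x(\xi).$$

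*The last formula is asserted whenever its sum does not involve $\infty-\infty$, hence for all $\xi$ when the $(f_i)'_x$ are proper.*

*If each $f_i$ is fully amenable at $\bar x$, then $f$ is fully amenable at every $x\in\operatorname{dom}f$ near $\bar x$, and for $v\in\partial f(x)$,*

$$f''_{x,v}(\xi)=\max\Big\{\sum_i(f_i)''_{x,v_i}(\xi)\;\Big|\;v_i\in\partial f_i(x),\ \sum_iv_i=v\Big\},\tag{3.1}$$

$$(\partial f)'_{x,v}(\xi)=\bigcup_{(v_1,\dots,v_m)\in V(x,v,\xi)}\ \sum_i(\partial f_i)'_{x,v_i}(\xi),\tag{3.2}$$

*where $V(x,v,\xi)$ is the set of maximizers in (3.1).*

**Proof.** Take representations $f_i=h_i\circ H_i$ qualified at $\bar x$. Then $f=h\circ H$ locally, with $H=(H_1,\dots,H_m)$ and $h(u_1,\dots,u_m)=\sum h_i(u_i)$.

Suppose $z=(z_1,\dots,z_m)$ satisfies the premise of (2.2) at $\bar x$. By (2.3), the vectors $\nabla H_i(\bar x)^*z_i$ lie in $N(\bar x|\operatorname{dom}f_i)$, and they sum to $0$. Hence they all vanish, and then so do the $z_i$. The representation of $f$ is thus qualified at $\bar x$. By Proposition 2.3, it and the representations of the $f_i$ remain qualified at nearby $x\in\operatorname{dom}f$.

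The first-order formulas follow from (2.3). Indeed, $\partial h$ and the normal cones to $\operatorname{dom}h$ are products, and the estimates (1.1) and (1.2) can be added over separate variables whenever the sum of the limits is defined.

In the fully amenable case, take each $H_i$ of class $\mathcal C^2$ and each $h_i$ piecewise linear-quadratic. Then $H$ and $h$ have these properties too. The function $k_z$ is the separable sum of the corresponding functions for the $h_i$, and $B_z=\sum\nabla^2\langle z_i,H_i\rangle(x)$. So the expressions in braces in (2.6) and (2.10) are the sums of those for the $f_i$.

Partition $Z$ according to the vectors $v_i=\nabla H_i(x)^*z_i$. By (2.3), the blocks are indexed by exactly the tuples allowed in (3.1), and each block is the product of the multiplier sets for the pairs $(f_i,v_i)$. Maximizing block by block gives (3.1). If the maximum is finite, the maximizers in a block form the product of the individual sets of maximizers, and (2.10) gives (3.2). If it is infinite, both sides of (3.2) are empty by the last assertion of Theorem 2.6. $\square$

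**Theorem 3.2** (chain rule). *Let $f=g\circ F$, where $F:\mathbb R^n\to\mathbb R^d$ is $\mathcal C^1$ and $g:\mathbb R^d\to\overline{\mathbb R}$ is amenable at $F(\bar x)$. Suppose that*

$$y\in N(F(\bar x)|\operatorname{dom}g),\quad\nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0.\tag{3.3}$$

*Then $f$ is amenable at every $x\in\operatorname{dom}f$ near $\bar x$. With $w=F(x)$ and $J=\nabla F(x)$,*

$$\partial f(x)=J^*\partial g(w),\qquad N(x|\operatorname{dom}f)=J^*N(w|\operatorname{dom}g),\qquad f'_x(\xi)=g'_w(J\xi).\tag{3.4}$$

*If $F$ is $\mathcal C^2$ and $g$ is fully amenable at $F(\bar x)$, then $f$ is fully amenable at every $x\in\operatorname{dom}f$ near $\bar x$, and for $v\in\partial f(x)$,*

$$f''_{x,v}(\xi)=\max_{y\in\partial g(w),\ J^*y=v}\big\{g''_{w,y}(J\xi)+\langle\xi,\nabla^2\langle y,F\rangle(x)\xi\rangle\big\},\tag{3.5}$$

$$(\partial f)'_{x,v}(\xi)=\bigcup_{y\in M(x,v,\xi)}\big\{J^*(\partial g)'_{w,y}(J\xi)+\nabla^2\langle y,F\rangle(x)\xi\big\},\tag{3.6}$$

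*where $M(x,v,\xi)$ is the set of maximizers in (3.5).*

**Proof.** Following [1], take a representation $g=h\circ G$ qualified at $F(\bar x)$, and write $f=h\circ H$ with $H=G\circ F$. Suppose $z$ satisfies the premise of (2.2) at $\bar x$. By (2.3), the vector $y=\nabla G(F(\bar x))^*z$ satisfies the premise of (3.3). Hence $y=0$, and then $z=0$.

By Proposition 2.3, for all $x\in\operatorname{dom}f$ near $\bar x$ the representations of $f$ and $g$ are qualified at $x$ and $w$ respectively. Put $E=\nabla G(w)$, so that $A=EJ$. Comparing (2.3) for $f$ with (2.3) for $g$ gives (3.4).

In the fully amenable case, take $G$ of class $\mathcal C^2$ and $h$ piecewise linear-quadratic. Theorems 2.5 and 2.6 then apply to both $f$ and $g$, with the same point $u=G(w)$ and the same functions $k_z$. By (2.3), the set $Z$ is partitioned into the nonempty blocks

$$Z_y=\{z\in\partial h(u)\mid E^*z=y\},\qquad y\in\partial g(w),\quad J^*y=v.$$

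Each $Z_y$ is the multiplier set for $g$ at $w$ relative to $y$. Write $R_z=\nabla^2\langle z,G\rangle(w)$ and $S_y=\nabla^2\langle y,F\rangle(x)$. For $z\in Z_y$, ordinary calculus gives $B_z=J^*R_zJ+S_y$. With $\omega=J\xi$, therefore,

$$\begin{aligned}2k_z(A\xi)+\langle\xi,B_z\xi\rangle&=\big[2k_z(E\omega)+\langle\omega,R_z\omega\rangle\big]+\langle\xi,S_y\xi\rangle,\\ A^*\partial k_z(A\xi)+B_z\xi&=J^*\big[E^*\partial k_z(E\omega)+R_z\omega\big]+S_y\xi.\end{aligned}$$

By (2.6) for $g$, the maximum of the first bracket over $Z_y$ is $g''_{w,y}(\omega)$. By (2.10) for $g$, the union of the second bracket over the corresponding maximizers is $(\partial g)'_{w,y}(\omega)$. Maximizing over the blocks thus turns (2.6) for $f$ into (3.5). Taking the union over the maximizing blocks turns (2.10) for $f$ into (3.6). $\square$

**Remark.** The identity $(\partial f)'_{x,v}=\partial(\frac12f''_{x,v})$ for fully amenable $f$ is the starting point for the proto-derivative formulas in [1] and [5]. It was not used above, and it now follows. Apply Proposition 2.3 to the function $\varphi$ in (2.8), with inner mapping $\xi\mapsto(\xi,Q(\xi))$ and outer function $(\xi,b)\mapsto k(\xi)+\pi(b)$. This representation is qualified throughout $\operatorname{dom}k$ because $\pi$ is finite. By (2.3) and (2.7), $\eta\in\partial\varphi(\xi)$ is then equivalent to (2.11).
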